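# Implicit Regularization in Sparse Single Index Models with Arbitrary Link and Unknown Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan, Yang and Yu showed that early-stopped gradient descent on a Hadamard parameterization estimates an $s$-sparse single index model at the rate $(s_0\log n+s_1\log p)/n$, where $s_0$ and $s_1$ count the strong and weak coefficients. Their theorem requires a known covariance matrix and a link whose mean derivative is nonzero. We remove both requirements. For Gaussian covariates with unknown, well-conditioned covariance and any response of generative exponent $k$, one run of unpenalized gradient descent attains the same rate once $n\gtrsim s^k\log p$. The threshold between strong and weak coefficients grows by a factor $\log\log p$. When the covariance is known, a second run removes this factor and the $\log n$ in the rate. For isotropic covariates and strong coefficients, the second run also attains the exact Cramér–Rao constant of an oracle that knows the support, the link and the noise distribution.

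## 1 Introduction

Over-parameterized models trained by gradient descent often generalize well without any penalty. Sparse regression is one of the few settings in which this implicit regularization is understood quantitatively. Write the coefficient vector as $w\odot w-v\odot v$, start near the origin and stop early. Under a restricted isometry condition, the result is as accurate as the Lasso, and more accurate when the signal is strong (Vaškevičius et al., 2019; Zhao et al., 2019).

Fan, Yang and Yu (2020), hereafter FYY, carried this phenomenon over to the single index model $y=f(\langle x,\beta^*\rangle)+\epsilon$ with unknown link $f$. For $x\sim N(0,\Sigma)$, Stein's identity gives $\mathbb E[y\Sigma^{-1}x]=\mu^*\beta^*$, where $\mu^*=\mathbb Ef'(\langle x,\beta^*\rangle)$. FYY fit $w\odot w-v\odot v$ to the empirical version of this moment. For sub-Gaussian responses, their main theorem bounds the squared error of the normalized iterate by a multiple of
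$$\frac{s_0\log n}{n}+\frac{s_1\log p}{n}.\tag{1.1}$$
Here $s_0$ and $s_1$ count the nonzero coefficients above and below a multiple of $\sqrt{\log p/n}$.

The reliance on this moment has three costs. The moment cannot be computed without $\Sigma$. It vanishes when $\mu^*=0$, as in phase retrieval and for every other even link. It also treats the nonlinearity as noise, so the error stays of the same order however small $\epsilon$ is. This leads to our question:

> *Does implicit regularization reach the oracle rate when the covariance is unknown and the link is arbitrary, and can it be statistically efficient?*

We apply the Hadamard parameterization to a single batch-normalized neuron. Two difficulties arise. The loss is nonconvex even as a function of $\beta$, and it is flat to order $k$ where the iteration starts, with $k$ the generative exponent. Moreover, the coordinates interact through $\Sigma$, so irrelevant variables can become large and a coordinatewise analysis is unavailable. We use the fact that normalization nearly conserves $\|w\|_2^2+\|v\|_2^2$. The accumulated gradient then moves along the boundary of a fixed convex body, and the iterate is approximately the outer normal there.

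We prove three results.

1. With unknown $\Sigma$, an arbitrary link and no moment condition on $y$, one run of gradient descent attains (1.1) when $n\gtrsim s^k\log p$. The strong-signal threshold is larger by a factor $\log\log p$ (Theorem 3.1).
2. With known $\Sigma$, a second run attains $s_0/n+s_1\log p/n$ at the original threshold and selects no irrelevant variable (Theorem 3.2).
3. With $\Sigma=I_p$ and strong signals, the second run attains the oracle Cramér–Rao bound (Theorem 3.3).

### 1.1 Related Works

When $\mu^*\ne0$, the Lasso handles an unknown link and an unknown covariance (Plan and Vershynin, 2016). For $k=2$ and isotropic covariates, Cai et al. (2016) and Neykov et al. (2016) use thresholding or penalties with about $s^2\log p$ observations. The closest result on implicit regularization is due to Wu and Rebeschini (2021). They analyze early-stopped mirror descent for the known quadratic link, with $\Sigma=I_p$ and all nonzero coefficients at least of order $s^{-1/2}$. We borrow their idea of starting from one screened coordinate.

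The generative exponent was introduced by Damian et al. (2024), who exploit it by transforming the labels. Chen et al. (2025) treat sparse signals of any exponent under isotropic covariates, with an algorithm that uses the sparsity explicitly. It needs $\tilde O(s^k)$ observations, and they prove a matching statistical query lower bound for sparsity below $\sqrt p$. We know of no earlier polynomial-time estimator, penalized or not, that attains (1.1) for general $k$ with unknown $\Sigma$.

The dual description of Hadamard dynamics is standard (Woodworth et al., 2020; Berthier, 2025). Our population path is an inverse scale space flow (Osher et al., 2016), and our energy estimate adapts a classical argument for such flows (Burger et al., 2007). Chou et al. (2024) study weight normalization for linear measurements. Theorem 3.3 builds on adaptive estimation (Bickel, 1982), the variational form of Fisher information (Huber, 1981) and score matching (Hyvärinen, 2005).

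### 1.2 Notation

We write $\|h\|=(h^\top\Sigma h)^{1/2}$ and $\|h\|_n^2=n^{-1}\sum_i\langle x_i,h\rangle^2$. The inner product $\langle\cdot,\cdot\rangle$ is Euclidean, $\mathbf e_j$ is a coordinate vector, and $h_J$ is $h$ with the entries outside $J$ set to zero. Errors are measured by
$$\operatorname{dist}(\beta,\beta^*)=\min_\pm\big\|\beta/\|\beta\|_2\pm\beta^*/\|\beta^*\|_2\big\|_2.$$
The $H_l$ are the orthonormal Hermite polynomials. Constants $c,C$ depend only on $k,\mu,C_{\min},C_{\max}$ in Assumption 2.2. Throughout, $p\ge16$.

### 1.3 Roadmap

Section 2 describes the model, and §3 states the algorithms and theorems. The proofs are in Appendices A and B.

## 2 Preliminaries

### 2.1 Single Index Model and Generative Exponent

**Definition 2.1 (Sparse Gaussian single index model).** We observe i.i.d. copies of $(x,y)$, where $x\sim N(0,\Sigma)$ and the law of $y\in\mathbb R$ given $x$ depends only on $z=\langle x,\beta^*\rangle$. The vector $\beta^*\in\mathbb R^p$ has support $S$ of size $s$, and $\|\beta^*\|=1$.

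**Assumption 2.2.**

(a) $C_{\min}I_p\preceq\Sigma\preceq C_{\max}I_p$.

(b) We are given $\mathcal T:\mathbb R\to[-1,1]$ and $k\ge1$ such that the numbers $\mu_l=\mathbb E[\mathcal T(y)H_l(z)]$ satisfy $\mu_1=\dots=\mu_{k-1}=0$ and $|\mu_k|\ge\mu>0$.

Under the assumptions of FYY, part (b) holds with $k=1$ and $\mathcal T$ a rescaled clipping of $y$ at a constant level.

In fact, (b) can be met whenever $y$ and $z$ are dependent. Let $k$ be the generative exponent, that is, the least $l\ge1$ with $\mathbb E[H_l(z)\mid y]\not\equiv0$. Take $\mathcal T(y)=\exp\{r(\arctan y-\pi/2)\}$. Then $\mu_k$ is an entire function of $r$. It is not identically zero, because polynomials in $\arctan y$ are dense among square-integrable functions of $y$. So all but finitely many $r\in[0,1]$ work.

An unknown covariate mean can be removed by using the pairs $((x_{2i-1}-x_{2i})/\sqrt2,\,y_{2i-1})$. This multiplies $\mu_l$ by $2^{-l/2}$.

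### 2.2 The Activation Function

Fix a smooth function $\sigma=\sum_{l\ge1}\sigma_lH_l$ with bounded $\sigma'$ and $\sigma''$ such that
$$\sum_{l\ge1} l^2(\sigma_l-\mathbb 1_{l=k})^2\le\mu^2/4.$$
To construct it, multiply $H_k$ by a smooth cutoff at a large constant radius and subtract the mean. The sum equals $\mathbb E[(\varphi''(z)-z\varphi'(z))^2]$ for $\varphi=\sigma-H_k$, which tends to zero as the radius grows.

For $\|u\|=1$ and $\rho=u^\top\Sigma\beta^*$, we have $\mathbb E[H_l(\langle x,u\rangle)\mid y,z]=\rho^lH_l(z)$. Hence
$$\mathbb E[\mathcal T(y)\sigma(\langle x,u\rangle)]=g(\rho):=\sum_{l\ge k}\mu_l\sigma_l\rho^l.$$
Since $\sum_l\mu_l^2\le1$, the Cauchy–Schwarz inequality gives
$$|g'(\rho)-k\mu_k\rho^{k-1}|\le\tfrac\mu2|\rho|^{k-1},\qquad|\rho|\le1.\tag{2.1}$$

## 3 Main Results

### 3.1 Gaussian Design with Unknown Covariance

Define
$$F(\beta)=\frac1n\sum_{i=1}^n\mathcal T(y_i)\,\sigma\Big(\frac{\langle x_i,\beta\rangle}{\|\beta\|_n}\Big),\qquad D(\beta)=\|\beta\|_n\nabla F(\beta).$$
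Both are invariant under positive scaling of $\beta$, and $\langle D(\beta),\beta\rangle=0$. We run gradient descent on the unpenalized loss $-F(w\odot w-v\odot v)$, with stepsize $\eta\|\beta_t\|_n/2$.

**Algorithm 1.**

1. Choose $j_0\in\arg\max_j|F(\mathbf e_j)|$. If $F(\mathbf e_{j_0})<0$, replace $\mathcal T$ by $-\mathcal T$.
2. Set $w_0=v_0=\alpha\mathbf 1$, except that $w_{0,j_0}=1$ and $v_{0,j_0}=\alpha^2$.
3. With $\beta_t=w_t\odot w_t-v_t\odot v_t$, iterate
$$w_{t+1}=w_t\odot(\mathbf 1+\eta D(\beta_t)),\qquad v_{t+1}=v_t\odot(\mathbf 1-\eta D(\beta_t)).$$

Write $\ell=\log(1/\alpha)$.

**Theorem 3.1.** *Under Assumption 2.2 there are constants $c_1,C_1,C_s,C$ with the following property. Suppose*
$$n\ge C_1s^k\log p,\qquad 0<\alpha\le(np)^{-2},\qquad 0<\eta\le1/(\ell n^2).$$
*Put $\lambda=C_s(\log\log p)\sqrt{\log p/n}$. Let $S_0=\{j:|\beta_j^*|\ge\lambda\}$ and $S_1=S\setminus S_0$ have sizes $s_0$ and $s_1$. With probability at least $1-p^{-2}-n^{-2}$,*
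$$\operatorname{dist}^2(\beta_T,\beta^*)\le C\,\frac{s_0\log(n\wedge p)+s_1\log p}{n}$$
*for every integer $T$ with $\frac{c_1}2\sqrt{n/\log p}\le\eta T/\ell\le c_1\sqrt{n/\log p}$.*

Neither the iteration nor the stopping time uses $\Sigma$ or $s$, and no incoherence condition is imposed. The bound is never worse than $s\log p/n$, which is the minimax rate for the linear link when $s\le p^{1-c}$ (Raskutti et al., 2011). If all signals are strong, the bound is at most $Cs\log n/n$, which is free of $p$. The power $s^k$ matches the statistical query lower bound of Chen et al. (2025), which already applies when $\Sigma=I_p$.

Besides the factor $\log\log p$, we pay three algorithmic prices relative to FYY. One coordinate is seeded, the window of stopping times is shorter, and the stepsize is polynomially small. With the largest permitted $\alpha$ and $\eta$, the run takes $\tilde O(n^{5/2})$ iterations.

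The proof has three parts. First, the iterate can spread over more coordinates only as its correlation with $\beta^*$ grows, so the sampling error stays below the signal in the flat region. Second, an energy estimate for the accumulated gradient gives the rate $s\log p/n$. Third, we compare the iterates with a deterministic path. This shows that the irrelevant variables that enter lie essentially in a fixed set of size $O(s\log n)$, which removes the $\log p$.

### 3.2 Gaussian Design with Known Covariance

Suppose now that $\Sigma$ is known, as in FYY. Let $\hat u$ be the output of Algorithm 1 on an independent sample, scaled so that $\|\hat u\|=1$. Put $\hat z_i=\langle x_i,\hat u\rangle$. For a function $\phi(y,z)$ with $\phi$ and $\partial_z\phi$ bounded, define
$$\Phi=\frac1n\sum_{i=1}^n\big\{\phi(y_i,\hat z_i)\Sigma^{-1}x_i-\partial_z\phi(y_i,\hat z_i)\,\hat u\big\}.\tag{3.1}$$
The second term makes the mean of $\Phi$ exactly proportional to $\beta^*$, whatever the error of $\hat u$. Formally, $\phi=y$ gives the moment of FYY. We apply their iteration to $\Phi$.

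**Algorithm 2.** Take $0<\alpha\le(np)^{-2}$ and $0<\eta\le1/(8+8\|\Phi\|_\infty)$. Start from $w_0=v_0=\alpha\mathbf 1$. With $\beta_t=w_t\odot w_t-v_t\odot v_t$, iterate
$$w_{t+1}=w_t\odot(\mathbf 1+\eta(\Phi-\beta_t)),\qquad v_{t+1}=v_t\odot(\mathbf 1-\eta(\Phi-\beta_t)).$$

#### 3.2.1 Oracle Rate and Variable Selection

**Theorem 3.2.** *Let $\hat u$ be computed from $n$ separate observations under the conditions of Theorem 3.1, and take $\phi(y,z)=\mathcal T(y)\sigma'(z)$. There are constants $c_2,C_s',C$ such that the following holds with $S_0'=\{j:|\beta_j^*|\ge C_s'\sqrt{\log p/n}\}$. For $\delta\in(0,1)$, with probability at least $1-2p^{-2}-\delta$, Algorithm 2 satisfies*
$$\operatorname{dist}^2(\beta_T,\beta^*)\le C\Big(\frac{s+\log(1/\delta)}n+\sum_{j\notin S_0'}\beta_j^{*2}\Big),\qquad S_0'\subseteq\{j:|\beta_{T,j}|>\alpha\}\subseteq S,$$
*for every $T$ with $\frac{c_2}2\sqrt{n/\log p}\le\eta T/\ell\le c_2\sqrt{n/\log p}$.*

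Thus a strong coefficient costs $1/n$ rather than $\log n/n$. This holds at the threshold of FYY and for every link.

#### 3.2.2 Efficiency

Fix the conditional law of $y$ given $z$, and define
$$\mathcal R(\phi)=2\,\mathbb E[z\phi(y,z)-\partial_z\phi(y,z)]-\mathbb E\phi(y,z)^2,\qquad\mathcal I=\sup_{\phi\in C_c^\infty(\mathbb R^2)}\mathcal R(\phi).$$
Suppose the conditional density $p(y\mid z)$ is locally absolutely continuous in $z$ with square-integrable score. Integration by parts then identifies $\mathcal I$ with the Fisher information $\mathbb E[(\partial_z\log p(y\mid z))^2]$. For $y=f(z)+N(0,\sigma_\epsilon^2)$, this is $\mathbb Ef'(z)^2/\sigma_\epsilon^2$.

We learn $\phi$ from the data. Fix a sequence that is dense in $C_c^\infty(\mathbb R^2)$ for the $C^1$ norm. Let $\mathcal F_n$ consist of those of its first $M_n$ members whose $C^2$ norm is at most $M_n$. Compute $\hat u$ from $n_1$ observations as in Theorem 3.1. On another $n_1$ observations, choose $\hat\phi\in\mathcal F_n$ to maximize the empirical version of $\mathcal R$, with $\hat z$ in place of $z$. Finally, run Algorithm 2 with $\hat\phi$ on $n$ further observations.

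**Theorem 3.3.** *Let Assumption 2.2 hold with $\Sigma=I_p$, let $0<\mathcal I<\infty$, and put $s_m=\min_{j\in S}|\beta_j^*|$. Suppose that $n,p,M_n\to\infty$ and*
$$M_n^5s^k\log p\ll n_1\ll n,\qquad\frac1{s_m}\ll\frac{\eta T}\ell\ll\frac1{M_n}\sqrt{\frac n{\log p}}.$$
*Then $\{j:|\beta_{T,j}|>\alpha\}=S$ with probability tending to one. Moreover, for a suitable sign and some $G\sim N(0,\operatorname{diag}(\mathbf 1_S)-\beta^*\beta^{*\top})$,*
$$\Big\|\sqrt{n\mathcal I}\Big(\pm\frac{\beta_T}{\|\beta_T\|_2}-\beta^*\Big)-G\Big\|_2=o_P(\sqrt s).$$
*In particular, $n\mathcal I\operatorname{dist}^2(\beta_T,\beta^*)=\chi^2_{s-1}+o_P(s)$.*

Such tuning sequences exist whenever $s^k\log p\ll n$ and $s_m\gg\sqrt{\log p/n}$. The total sample size is $(1+o(1))n$.

An oracle that knows $S$ and $p(y\mid z)$ has Fisher information $\mathcal I$ in each of the $s-1$ directions tangent to the sphere. Theorem 3.3 therefore matches its Cramér–Rao bound. By comparison, the moment $n^{-1}\sum_iy_ix_i$ leads to the constant $\mathbb Ey^2/\mu^{*2}\ge1$ in place of $1/\mathcal I$. Under Gaussian noise, the ratio of the two constants diverges as $\sigma_\epsilon\to0$.

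## 4 Conclusion

Under Gaussian design, the oracle rate of implicit regularization needs neither a known covariance nor a first-order Stein signal. For isotropic covariates, it can be sharpened to full efficiency. We have not determined whether the factor $\log\log p$ or the small stepsize in Theorem 3.1 is necessary. We also do not treat the non-Gaussian and low-rank settings of FYY.

## Appendix A: Proofs for §3.1

### A.1 Proof of Theorem 3.1

We state six lemmas, derive the theorem from them, and prove them in §§A.1.1–A.1.6. The first contains all the concentration that we need.

**Lemma A.1.** *Fix $J\subseteq\{1,\dots,p\}$ and $\delta\in(0,1)$. For a large constant $C_0$, put*
$$\Gamma_J(h)=C_0n^{-1/2}\big\{\sqrt{|J|+\log(e/\delta)}\,\|h\|+\sqrt{\log p}\,\|h_{J^c}\|_1\big\}.$$
*With probability at least $1-\delta$, the following hold for all $h$ and all $u$ with $\|u\|=1$ and $\Gamma_J(u)\le1$, where $\rho=u^\top\Sigma\beta^*$:*
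$$\tfrac12\le\|u\|_n\le2,\qquad\|h\|_n\le C(\|h\|+\Gamma_J(h)),\qquad|F(u)-g(\rho)|\le\Gamma_J(u),$$
$$|\langle D(u)-g'(\rho)\Sigma(\beta^*-\rho u),h\rangle|\le\Gamma_J(u)\|h\|+\Gamma_J(h).$$
*The last inequality also holds with $\nabla F(u)$ in place of $D(u)$.*

We work on this event for $J=\emptyset$ and $\delta=p^{-2}$. The event is unaffected by changing the sign of $\mathcal T$ or of $\beta^*$. We have $\Gamma_\emptyset(h)\le\tau\|h\|_1$, where $\tau=C_0'\sqrt{\log p/n}$ and $C_0'\ge C_0\ge1$.

Let $\kappa$ be a small constant, and set $c_1=\kappa/C_0'$, $a=\eta/\ell$ and $A=aT$. Then
$$\kappa/2\le A\tau\le\kappa,\qquad A\le\sqrt n.$$
The constants in the lemmas do not depend on $\kappa$. We choose $C_1$ after $\kappa$, so that $n$, $n/(s\log p)$ and $A/s^{k/2}$ exceed any required constant.

Define
$$u_t=\beta_t/\|\beta_t\|,\qquad\rho_t=u_t^\top\Sigma\beta^*,\qquad\Delta_t=\beta^*-\rho_tu_t,\qquad D_t=D(u_t),\qquad\xi_t=D_t-g'(\rho_t)\Sigma\Delta_t.$$
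Then $\|\Delta_t\|^2=1-\rho_t^2$, $\operatorname{dist}(\beta_t,\beta^*)\le C\|\Delta_t\|$ and $\|\beta^*\|_1\le C\sqrt s$. Whenever $\tau\|u_t\|_1\le1$,
$$|\langle\xi_t,h\rangle|\le\tau(\|u_t\|_1\|h\|+\|h\|_1),\qquad\|D_t\|_\infty\le C.\tag{A.1}$$
Put $b_t=ag'(\rho_t)$ and $B_t=\sum_{i<t}b_i$. The accumulated gradient is
$$\theta_t:=\mathbf e_{j_0}+a\sum_{i<t}D_i=\mathbf e_{j_0}+\Sigma U_t+Z_t,\qquad U_t=\sum_{i<t}b_i\Delta_i,\quad Z_t=a\sum_{i<t}\xi_i.\tag{A.2}$$
The convex body mentioned in the introduction is
$$\Theta=\{\theta:Q(\theta)\le1\},\qquad Q(\theta)=2\alpha^2\sum_j\cosh(2\ell\theta_j).$$
It satisfies $[-\frac12,\frac12]^p\subseteq\Theta\subseteq[-1,1]^p$.

**Lemma A.2 (Dual geometry).** *Let $t\le T$, and suppose $\|D_i\|_\infty\le C$ for all $i<t$. Then:*

(i) *$\frac12\le\|\beta_t\|_1\le\|w_t\|_2^2+\|v_t\|_2^2\le2$, $\|\theta_t\|_\infty\le1+1/\ell$, and $(1-1/n)\theta_t\in\Theta$.*

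(ii) *If $\theta\in\Theta$ and $|\theta_j|\le\frac14$ for $j\notin J$, then $\langle\theta_t-\theta,u_t\rangle\ge\frac14\|u_{t,J^c}\|_1-\|u_t\|_1/n$.*

(iii) *If $\theta\in\Theta$, then $\langle(\theta-\theta_t)_S,u_t\rangle\le\|u_{t,S^c}\|_1/\ell+\|u_t\|_1/n$.*

(iv) *If $(\theta,\gamma)=(\theta_t,u_t)$, or if $\gamma$ is an outer normal to $\Theta$ at $\theta$, then for all $j$,*
$$|\gamma_j|\le2\|\gamma\|_1\exp\{-2\ell(1-\operatorname{sign}(\gamma_j)\theta_j)\}.$$

**Lemma A.3 (Leaving the flat region).** *After replacing $\beta^*$ by $-\beta^*$ if necessary, $\rho_0\ge c/\sqrt s$ and $g'(\rho)\asymp\rho^{k-1}$ on $[0,1]$. For $t\le T$, we have $\rho_t>0$ and $\tau\|u_t\|_1\le1$, and $F(u_t)$ is nondecreasing. For $T/4\le t\le T$, we have $\rho_t\ge1/4$.*

Let $\theta^*$ maximize $\langle\theta,\beta^*\rangle$ over $\Theta$. Then $\beta^*$ is a positive multiple of $(\sinh(2\ell\theta_j^*))_j$, so $\theta^*$ is supported on $S$. Our potential is
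$$\Psi_t=\langle\theta^*-\theta_t,\beta^*\rangle.$$

**Lemma A.4 (Energy estimate).** *For $t\le T$,*
$$\|u_t\|_1\le C\sqrt s,\qquad\|\Delta_t\|_1\le C\sqrt s\,(\|\Delta_t\|+1/n),\qquad\Psi_t\ge-C\sqrt s/n.$$
*Moreover, $\Psi_{t_1}\le Cs/A$ for some $t_1\in[T/4,T/2]$.*

Call a number $0<\omega\le\sqrt{2s\log p/n}$ *admissible* if, for some $J$ and $\delta$ for which the conclusions of Lemma A.1 hold,
$$\Gamma_J(\beta^*)+\Gamma_J(u_t)\le C\omega,\qquad\Gamma_J(\Delta_t)\le C\omega(\|\Delta_t\|+\omega),\qquad T/4\le t\le T.$$

**Lemma A.5 (Local descent).** *If $\omega$ is admissible, then for $T/4\le t<T$,*
$$\Psi_{t+1}\le\Psi_t-a(c\|\Delta_t\|^2-C\omega^2),\tag{A.3}$$
$$\|\Delta_T\|^2\le C(\|\Delta_t\|^2+\omega^2).\tag{A.4}$$

**Lemma A.6 (Cost of selection).** *Let $n\le p$. Outside a further event of probability at most $n^{-2}$, which does not depend on $T$, the number $\sqrt{s\log n/n}$ is admissible.*

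In the next two steps, constants may depend on $\kappa$.

**Step I: the minimax rate.** By Lemma A.4, $\omega=\sqrt{s\log p/n}$ is admissible with $J=\emptyset$. Summing (A.3) from $t_1$ to $T-1$ gives
$$cA\min_{t_1\le t<T}\|\Delta_t\|^2\le Cs/A+C\sqrt s/n+CA\omega^2.$$
Since $A\asymp\sqrt{n/\log p}$, inequality (A.4) yields $\|\Delta_T\|^2\le Cs\log p/n$. This proves the theorem when $n>p$.

**Step II: the oracle rate.** Let $n\le p$ and $\omega^2=(s\log n+s_1\log p)/n$. This $\omega$ is admissible by Lemma A.6, and $\omega^2$ is at most twice the claimed rate. Lemma A.2(iii) with $\theta=\theta^*$ gives
$$\Psi_t\le\langle(\theta^*-\theta_t)_S,\Delta_t\rangle+\|\Delta_t\|_1/\ell+C\sqrt s/n.$$

Consider $j\in S_0$ with $|\Delta_{t,j}|\le\lambda/2$. Then $\beta_j^*$ and $\rho_tu_{t,j}$ have the same sign, and both have magnitude at least $n^{-1/2}/2$. Both vectors have $\ell_1$-norm at most $\sqrt n$. Lemma A.2(i) and (iv) therefore give $|\theta_j^*-\theta_{t,j}|\le C\log n/\ell$.

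For the remaining $j\in S$ we use $|\theta_j^*-\theta_{t,j}|\le3$. Over these $j$, the sum of $|\Delta_{t,j}|$ is at most $2\|\Delta_t\|_2^2/\lambda+\sqrt{s_1}\|\Delta_t\|_2$. Since $\ell\ge\sqrt{\log n\log p}$, we have $\sqrt s\log n/\ell+\sqrt{s_1}\le CA\omega$. With Lemma A.4, this gives
$$\Psi_t\le C\big(\|\Delta_t\|^2/\lambda+A\omega\|\Delta_t\|+A\omega^2\big).\tag{A.5}$$

Suppose that $\|\Delta_t\|\ge\Lambda\omega$ for all $t\in[T/4,T)$, where $\Lambda$ is a large constant. Then (A.3) becomes $\Psi_{t+1}\le\Psi_t-ca\|\Delta_t\|^2$. Since $\Psi_T\ge-C\sqrt s/n$, at time $t_2=\lfloor3T/4\rfloor$ we have $\Psi_{t_2}\ge c\Lambda^2A\omega^2$.

The function $\Xi(r)=\lambda^{-1}\log r-A^2\omega^2/r$ is increasing and concave on $(0,\infty)$. By (A.5), $\Xi'(\Psi_t)\|\Delta_t\|^2\ge c$ for $t_1\le t<t_2$. Hence $\Xi(\Psi_t)$ drops by at least $ca$ at each of these steps, and
$$cA\le\frac1\lambda\log\frac{\Psi_{t_1}}{\Psi_{t_2}}+\frac{A^2\omega^2}{\Psi_{t_2}}\le\frac{\log(C\log p)}\lambda+\frac{CA}{\Lambda^2}\le CA\Big(\frac1{C_s}+\frac1{\Lambda^2}\Big).$$
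This is false when $C_s$ and $\Lambda$ are large. So $\|\Delta_t\|\le\Lambda\omega$ for some $t\in[T/4,T)$, and (A.4) completes the proof. ∎

#### A.1.1 Proof of Lemma A.1

Let $P_n$ and $P$ denote the empirical and population means. We use the following consequence of Dirksen (2015, Theorem 5.5). Suppose a class $\mathcal F$ has $\psi_2$-radius at most $C$ and Talagrand functional $\gamma_2(\mathcal F,\psi_2)\le CW$, where $W\ge1$. Then, with probability at least $1-e^{-4W^2}$,
$$\sup_{f\in\mathcal F}|(P_n-P)f^2|\le C'(W/\sqrt n+W^2/n).$$
We also use the majorizing measure theorem (Talagrand, 2005): the $\gamma_2$-functional of a Euclidean set is at most a constant times its Gaussian width.

For $i\ge0$, put $W_i=2^i\sqrt{|J|+\log(e/\delta)}$ and
$$\mathcal U_i=\{u:\|u\|\le2,\ \sqrt{\log p}\,\|u_{J^c}\|_1\le W_i\}.$$
This set has Gaussian width at most $CW_i$. Let $l_u=\langle x,u\rangle$ and $f_u=\mathcal T(y)\sigma'(l_u)$. Both are $C$-Lipschitz in $u$ for the $\psi_2$-norm. Apply the cited bound to the four classes $\{f_u\pm l_h\}$ and $\{l_u\pm l_h\}$, with $u,h\in\mathcal U_i$, for every $i$. The total failure probability is at most $\delta/2$.

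Write $d(u)=(W_0+\sqrt{\log p}\,\|u_{J^c}\|_1)/\sqrt n$ and $d=d(u)+d(h)$. By polarization, for all $\|u\|,\|h\|\le2$,
$$|(P_n-P)f_ul_h|+|(P_n-P)l_ul_h|\le C(d+d^2).\tag{A.6}$$
Taking $u=h$ gives $\|h\|_n\le C(1+d(h))$. If $d(u)\le1$, Cauchy–Schwarz also bounds the left side of (A.6) by $C(1+d)$. In that case it is at most $Cd$.

Now let $\|u\|=\|h\|=1$ and $d(u)\le1/C_0$. Then $|\|u\|_n-1|\le Cd(u)\le\frac12$. With $\tilde u=u/\|u\|_n$,
$$\langle D(u),h\rangle=P_nf_{\tilde u}l_h-(P_nf_{\tilde u}l_{\tilde u})(P_nl_{\tilde u}l_h).$$
Replacing $P_n$ by $P$, and then $\tilde u$ by $u$, changes this by at most $Cd$. The resulting expression is the derivative at $u$, in direction $h$, of $\beta\mapsto g(\beta^\top\Sigma\beta^*/\|\beta\|)$. That derivative equals $g'(\rho)\langle\Sigma(\beta^*-\rho u),h\rangle$. The same bound follows for $\nabla F(u)=D(u)/\|u\|_n$.

Finally, integrate (A.6) along the segment from $0$ to $\tilde u$. At the endpoint $0$, Hoeffding's inequality gives $|(P_n-P)\mathcal T|\le CW_0/\sqrt n$ with probability at least $1-\delta/2$. Replacing $\tilde u$ by $u$ in the population mean, we get $|F(u)-g(\rho)|\le Cd(u)$. Taking $C_0$ large and using homogeneity in $h$ proves the lemma. ∎

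#### A.1.2 Proof of Lemma A.2

Let $\varsigma=\eta^2\sum_{i<t}\|D_i\|_\infty^2$, so that $\varsigma\le C\eta\ell A\le Cn^{-3/2}$. Since $e^{r-r^2}\le1+r\le e^r$ for $|r|\le\frac12$,
$$e^{-\varsigma}\le\frac{w_{t,j}}{\alpha e^{\ell\theta_{t,j}}}\le1,\qquad e^{-\varsigma}\le\frac{v_{t,j}}{\alpha e^{-\ell\theta_{t,j}}}\le1.\tag{A.7}$$
Put $q_t=w_t\odot w_t+v_t\odot v_t$. As $w_{t,j}v_{t,j}\le\alpha^2$, we have $q_{t,j}\le|\beta_{t,j}|+2\alpha^2$. The identity $\langle D_i,\beta_i\rangle=0$ gives $\|q_{i+1}\|_1=\|q_i\|_1+\eta^2\sum_jq_{i,j}D_{i,j}^2$. Consequently,
$$1\le\|q_t\|_1\le Q(\theta_t)\le1+Cn^{-3/2}.$$
Part (i) follows. For its last claim, use the convexity of $Q$ and $Q(0)=2p\alpha^2$.

By (A.7), $\|\nabla Q(\theta_t)/(2\ell)-\beta_t\|_1\le Cn^{-3/2}$. So convexity gives, for every $\theta'$ with $\|\theta'\|_\infty\le2$,
$$\langle\theta'-\theta_t,\beta_t\rangle\le\frac{Q(\theta')-1}{2\ell}+Cn^{-3/2}.$$
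For (ii), take $\theta'=\theta+\frac14\operatorname{sign}(u_{t,J^c})$, which has $Q(\theta')\le1+2p\alpha$. For (iii), take $\theta'=\theta_S+\theta_{t,S^c}$, which has $Q(\theta')\le1+2\|\beta_{t,S^c}\|_1+4p\alpha^2$. In both cases the additive errors are at most $\|\beta_t\|_1/n$, and we divide by $\|\beta_t\|$.

For $(\theta_t,u_t)$, part (iv) follows from (A.7) and $\|\beta_t\|_1\ge\frac12$. A nonzero outer normal at $\theta$ is a positive multiple of $(2\alpha^2\sinh(2\ell\theta_j))_j$, with $Q(\theta)=1$. That vector has $\ell_1$-norm at least $1-2p\alpha^2\ge\frac12$, so the same bound holds. ∎

#### A.1.3 Proof of Lemma A.3

**Step I: the seed.** Let $\varrho_j=(\Sigma\beta^*)_j/\sqrt{\Sigma_{jj}}$. Since $1\le\|\Sigma\beta^*\|_\infty\|\beta^*\|_1$, we have $\max_j|\varrho_j|\ge c/\sqrt s$. By (2.1), $|g(\rho)|\asymp|\rho|^k$. Lemma A.1 gives
$$|F(\mathbf e_j)-g(\varrho_j)|\le C\tau\le C\kappa s^{-k/2}.$$
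For small $\kappa$, it follows that $|\varrho_{j_0}|\ge c/\sqrt s$, and that $g(\varrho_{j_0})>0$ after the choice of sign of $\mathcal T$. Orient $\beta^*$ so that $\rho_0=\varrho_{j_0}>0$. Then (2.1) forces $\mu_k>0$ and $g'(\rho)\asymp\rho^{k-1}$ on $[0,1]$. We also have $\tau\le C\kappa\rho_0^k$.

**Step II: an invariant.** Put $\bar\rho_t=\max_{i\le t}\rho_i$. We show by induction that $F(u_t)$ is nondecreasing and
$$\rho_t\ge\bar\rho_t/2,\qquad\tau\|u_t\|_1\le\sqrt\kappa\,\bar\rho_t^k.\tag{A.8}$$
This holds at $t=0$. Assume that it holds before time $t$, so that Lemma A.2 applies up to time $t$.

Write $u=u_{t-1}$, $D=D_{t-1}$ and $q=q_{t-1}/\|\beta_{t-1}\|$. Then $\|q\|_1\le4\|u\|_1\le C\sqrt n\,\rho_{t-1}$, and
$$h:=\frac{\beta_t-\beta_{t-1}}{\|\beta_{t-1}\|}=2\eta\,q\odot D+\eta^2u\odot D\odot D.$$
We have $|h_j|\le3\eta q_j|D_j|$, so $\|h\|_1\le C\eta\sqrt n\,\rho_{t-1}$. In particular, $\rho_t>0$ and $\|h\|_n\le\frac14$. With $V=\sum_jq_jD_j^2$, we also have
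$$\langle D,h\rangle\ge\eta V,\qquad\|h\|_n^2\le C\|h\|_1^2\le C\eta^2\sqrt n\,V.$$

Regard $F$ as a function of the vector $(\langle x_i,\beta\rangle/\sqrt n)_{i\le n}$. It is the composition of Euclidean normalization with a function whose gradient and Hessian have norm at most $C$. Its Hessian is therefore bounded where $\|\beta\|_n\ge\frac14$. Hence
$$F(u_t)-F(u)\ge\eta V/2-C\eta^2\sqrt n\,V\ge0.$$

Next, Lemma A.2(ii) with $\theta=0$ and $J=\emptyset$ gives
$$\|u_t\|_1/5\le\langle\theta_t,u_t\rangle.\tag{A.9}$$
For $i<t$, we have $\langle\Sigma\Delta_i,u_t\rangle=\rho_t-\rho_iu_i^\top\Sigma u_t\le2\bar\rho_t$. Also $B_t\le CA\bar\rho_t^{k-1}$. By (A.1), (A.2) and the induction hypothesis,
$$\|u_t\|_1/5\le C+CA\bar\rho_t^k+\kappa\|u_t\|_1.$$
Thus $\tau\|u_t\|_1\le C\kappa\bar\rho_t^k\le\sqrt\kappa\,\bar\rho_t^k$.

Lemma A.1 and the monotonicity of $F(u_i)$ now give $g(\rho_t)\ge g(\bar\rho_t)-2\sqrt\kappa\,\bar\rho_t^k$. Since $g(\bar\rho_t)-g(\bar\rho_t/2)\ge c\bar\rho_t^k$ and $g$ is increasing on $[0,1]$, we get $\rho_t\ge\bar\rho_t/2$. This closes the induction.

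**Step III: escape.** Let $t=\lfloor T/4\rfloor$, and suppose that $\bar\rho_t\le\frac12$. By (A.8), $\tau\|u_i\|_1\le C\sqrt\kappa\,g'(\rho_i)$. Pairing (A.2) with $\beta^*$ gives
$$2\|\beta^*\|_1\ge\langle\theta_t,\beta^*\rangle\ge(\tfrac34-C\sqrt\kappa)B_t-(1+\kappa)\|\beta^*\|_1.$$
So $B_t\le C\sqrt s$. On the other hand, $B_t\ge cA\rho_0^{k-1}\ge cAs^{-(k-1)/2}$. This is a contradiction when $A/s^{k/2}$ is large. Hence $\bar\rho_t>\frac12$, and (A.8) finishes the proof. ∎

#### A.1.4 Proof of Lemma A.4

Let $M=\max_{t\le T}\|U_t\|$, $K=\max_{t\le T}\|u_t\|_1$ and $R=\sqrt s+M$. By (A.9), (A.1) and (A.2), $K/5\le C+M+2\kappa K$. So $K\le CR$.

Since $(1-1/n)\theta_t\in\Theta$, the optimality of $\theta^*$ gives $\Psi_t\ge-2\|\beta^*\|_1/n$. Combining this with Lemma A.2(ii) for $\theta=\theta^*$ and $J=S$, we obtain
$$|\Psi_t|+\tfrac14\|\Delta_{t,S^c}\|_1\le\langle\theta^*-\mathbf e_{j_0}-\Sigma U_t-Z_t,\Delta_t\rangle+CR/n.\tag{A.10}$$
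Multiply by $b_t>0$ and sum over $t<m$, where $m\le T$. Call the resulting left side $E_m$. Because $b_t\Delta_t=U_{t+1}-U_t$, the terms on the right satisfy
$$\sum_{t<m}b_t\langle\theta^*-\mathbf e_{j_0},\Delta_t\rangle\le C\sqrt sM,$$
$$\sum_{t<m}b_t\langle\Sigma U_t,\Delta_t\rangle=\tfrac12\|U_m\|^2-\tfrac12\sum_{t<m}b_t^2\|\Delta_t\|^2\ge\tfrac12\|U_m\|^2-1,$$
$$\Big|\sum_{t<m}b_t\langle Z_t,\Delta_t\rangle\Big|=\Big|a\sum_{i<m}\langle\xi_i,U_m-U_{i+1}\rangle\Big|\le\kappa(2KM+C\sqrt sM+4E_m).$$
The last bound uses (A.1) and $\|(U_m-U_{i+1})_{S^c}\|_1\le4E_m$. Since $B_T\le CA\le n$, these estimates give
$$\|U_m\|^2+E_m\le C\sqrt sR+C\kappa R^2.$$
Maximizing over $m$ and taking $\kappa$ small yields $R\le C\sqrt s$ and $E_T\le Cs$. In particular, $K\le C\sqrt s$.

By Lemma A.3, the weights $b_t$ with $t\in[T/4,T/2]$ sum to at least $cA$, which gives the time $t_1$. Finally, the right side of (A.10) is at most $C\sqrt s(\|\Delta_t\|+1/n)+\kappa\|\Delta_t\|_1$. Together with $\|\Delta_{t,S}\|_1\le C\sqrt s\|\Delta_t\|$, this proves the bound on $\|\Delta_t\|_1$. ∎

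#### A.1.5 Proof of Lemma A.5

Since $\langle D_t,u_t\rangle=0$,
$$\Psi_{t+1}-\Psi_t=-a\langle D_t,\Delta_t\rangle=-a\big(g'(\rho_t)\|\Delta_t\|^2+\langle\xi_t,\Delta_t\rangle\big).$$
Here $g'(\rho_t)\ge c$, and Lemma A.1 gives $|\langle\xi_t,\Delta_t\rangle|\le C\omega(\|\Delta_t\|+\omega)$. This proves (A.3).

Let $T/4\le t\le T$. Every $\beta$ on the segment from $\rho_tu_t$ to $\beta^*$ has $\frac14\le\|\beta\|\le1$ and $\Gamma_J(\beta/\|\beta\|)\le C\omega\le1$. Integrating the bound for $\nabla F$ along this segment gives
$$|F(\beta^*)-F(u_t)-g(1)+g(\rho_t)|\le C\omega(\|\Delta_t\|+\omega).$$
As $g(1)-g(\rho_t)\asymp\|\Delta_t\|^2$, it follows that
$$c\|\Delta_t\|^2-C\omega^2\le F(\beta^*)-F(u_t)\le C(\|\Delta_t\|^2+\omega^2).$$
Now $F(u_T)\ge F(u_t)$ implies (A.4). ∎

#### A.1.6 Proof of Lemma A.6

**Step I: a deterministic path.** The subgradient flow of a proper closed convex function has a Lipschitz solution from any point where the subdifferential is nonempty (Brezis, 1973, Theorem 3.1). Apply this to the convex indicator of $\Theta$ minus $\langle\cdot,\beta^*\rangle$, in the inner product defined by $\Sigma^{-1}$. We obtain a path $\vartheta(B)\in\Theta$, $B\ge0$, with
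$$\vartheta(0)=(1-1/n)\mathbf e_{j_0},\qquad\dot\vartheta=\Sigma\Delta^\circ,\qquad\Delta^\circ=\beta^*-\gamma.$$
Here, for almost every $B$, the vector $\gamma(B)$ is an outer normal to $\Theta$ at $\vartheta(B)$, possibly zero.

The map $B'\mapsto\langle\vartheta(B'),\gamma(B)\rangle$ is maximal at $B'=B$, so $\langle\Sigma\Delta^\circ,\gamma\rangle=0$. Hence $\|\Delta^\circ\|^2+\|\gamma\|^2=1$. The function $\psi=\langle\theta^*-\vartheta,\beta^*\rangle\ge0$ satisfies
$$\dot\psi=-\|\Delta^\circ\|^2,\qquad\frac{d}{dB}\,\tfrac12(\vartheta-\theta^*)^\top\Sigma^{-1}(\vartheta-\theta^*)=\langle\vartheta-\theta^*,\beta^*-\gamma\rangle\le-\psi.$$
It follows that $\|\vartheta\|_2\le C\sqrt s$ and
$$\int_0^\infty B\|\Delta^\circ\|^2\,dB\le\int_0^\infty\psi\,dB\le Cs.$$
By Cauchy–Schwarz on $[1,n]$, we get $\int_0^n\|\dot\vartheta\|_2\,dB\le C\sqrt{s\log n}$. Minkowski's inequality then shows that
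$$J=S\cup\{j:\max_{B\le n}|\vartheta_j(B)|>\tfrac14\}\qquad\text{satisfies}\qquad|J|\le Cs\log n.$$
Since $\frac12\operatorname{sign}(\gamma)\in\Theta$, we have $\|\gamma\|_1\le2\langle\vartheta,\gamma\rangle\le C\sqrt s$. Lemma A.2(iv) then gives $\|\gamma_{J^c}\|_1\le C\sqrt s/n^2$.

The set $J$ depends on the data only through $j_0$, which also determines the orientation of $\beta^*$. Because $|\varrho_{j_0}|\ge c/\sqrt s$ and $\sum_j\varrho_j^2\le C$, there are at most $Cs\le n$ possible values of $j_0$. Apply Lemma A.1 with $\delta=n^{-3}$ to each of the corresponding sets. Outside an event of probability $n^{-2}$, its conclusions hold for our $J$, with
$$\Gamma_J(h)\le C\nu\|h\|+\tau\|h_{J^c}\|_1,\qquad\nu=\sqrt{s\log n/n}.$$
By Lemma A.4 and $n\le p$, we have $\Gamma_J(u_t)\le1$. So with $K'=\max_{t\le T}\|u_{t,J^c}\|_1$,
$$|\langle\xi_t,h\rangle|\le(C\nu+\tau K')\|h\|+\tau\|h_{J^c}\|_1.\tag{A.11}$$

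**Step II: comparison.** Recall that $B_T\le CA\le n$. For $B\in[B_t,B_{t+1}]$, define
$$W(B)=U_t+(B-B_t)\Delta_t-\int_0^B\Delta^\circ.$$
Put $W_t=W(B_t)$ and $M'=\max_{t\le T}\|W_t\|$. Then $\dot W=\gamma-\rho_tu_t$, and (A.2) gives
$$\|\theta_t-\vartheta(B)-\Sigma W(B)-Z_t\|_2\le C/n.\tag{A.12}$$

Lemma A.2(ii) and (i) give, respectively,
$$\langle\theta_t-\vartheta,\rho_tu_t\rangle\ge\tfrac14\|\rho_tu_{t,J^c}\|_1-C\sqrt s/n,\qquad\langle\vartheta-\theta_t,\gamma\rangle\ge-C\sqrt s/n.$$
Adding these, and using (A.12) and the bound on $\gamma_{J^c}$, we find
$$\langle\Sigma W+Z_t,\dot W\rangle+\tfrac14\|\dot W_{J^c}\|_1\le C\sqrt s/n.$$
Integrate up to $B_m$, and put $E_m'=\int_0^{B_m}\|\dot W_{J^c}\|_1\,dB$. The term involving $Z_t$ equals $a\sum_{i<m}\langle\xi_i,W_m-W_{i+1}\rangle$. Thus (A.11) yields
$$\tfrac12\|W_m\|^2+\tfrac14E_m'\le2(CA\nu+\kappa K')M'+\kappa E_m'+CA^2\nu^2.\tag{A.13}$$

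It remains to bound $K'$. By Lemma A.2(iv), each $j$ satisfies either $\operatorname{sign}(u_{t,j})\theta_{t,j}\ge\frac12$ or $|u_{t,j}|\le2\alpha\|u_t\|_1$. Since $|\vartheta_j|\le\frac14$ outside $J$, (A.11) and (A.12) give
$$\begin{aligned}\tfrac14\|u_{t,J^c}\|_1&\le\langle\theta_t-\vartheta(B_t),u_{t,J^c}\rangle+C\sqrt s/n\\&\le(M'+CA\nu+\kappa K')\|u_{t,J^c}\|+\kappa\|u_{t,J^c}\|_1+C\sqrt s/n.\end{aligned}\tag{A.14}$$
As $\|u_{t,J^c}\|\le C$, this implies $K'\le C(M'+A\nu)$. Substituting into (A.13) and taking $\kappa$ small gives $M'+K'\le CA\nu$.

Multiplying (A.14) by $\tau$, we conclude that
$$\tau\|u_{t,J^c}\|_1\le C\nu(\|u_{t,J^c}\|+\nu).$$
Finally, $S\subseteq J$ gives $\beta^*_{J^c}=0$ and $\Delta_{t,J^c}=-\rho_tu_{t,J^c}$, while $\|\Delta_{t,J^c}\|\le C\|\Delta_t\|$. So $\nu$ is admissible. ∎

## Appendix B: Proofs for §3.2

### B.1 Proof of Theorem 3.2

We need two lemmas. The second is a version of the scalar analysis of Vaškevičius et al. (2019) and FYY.

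**Lemma B.1.** *Given $\hat u$ and $\phi$, we have $\mathbb E\Phi=m\beta^*$, where $\rho=\hat u^\top\Sigma\beta^*$ and*
$$m=\mathbb E[z\phi(y,\hat z)-\rho\,\partial_z\phi(y,\hat z)].$$
*If $\phi=\mathcal T(y)\sigma'(z)$, then $m=g'(\rho)$.*

*Proof.* Write $x=\Sigma\beta^*z+x^\perp$. The Gaussian vector $x^\perp$ is independent of $(y,z)$. Integration by parts in $x^\perp$ gives $\mathbb E[\phi\,\Sigma^{-1}x^\perp]=\mathbb E[\partial_z\phi](\hat u-\rho\beta^*)$, which proves the first claim.

For the second, differentiate $\mathbb E[\mathcal T(y)\sigma(\langle x,u\rangle)]=g(u^\top\Sigma\beta^*)$ along $\{\|u\|=1\}$. This shows that $\mathbb E\Phi-g'(\rho)\beta^*$ is a multiple of $\hat u$. So $m=g'(\rho)$ when $\hat u\ne\pm\beta^*$, and the remaining case follows by continuity. ∎

**Lemma B.2.** *In Algorithm 2, let $A=\eta T/\ell$, and suppose $1+\|\Phi\|_\infty\le1/\alpha$. Then $\beta_{T,j}$ lies between $0$ and $\Phi_j$. If $A|\Phi_j|\le\frac12$, then $|\beta_{T,j}|\le\alpha$. If $A|\Phi_j|\ge10$, then $|\beta_{T,j}-\Phi_j|\le\alpha$.*

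*Proof.* Drop the index $j$, and assume by symmetry that $\Phi\ge0$. Suppose that $d_t=\Phi-\beta_t\in[0,\Phi]$ and $0<v_t\le\alpha$. By the bound on $\eta$,
$$\beta_{t+1}-\beta_t=2\eta d_t(\beta_t+2v_t^2)+\eta^2d_t^2\beta_t\in[2\eta d_t\beta_t,\ d_t].$$
So both conditions persist and $\beta_t$ is nondecreasing. The bound $\beta_T\le w_T^2\le\alpha^2e^{2\ell A\Phi}$ gives the second claim.

While $\beta_t\le\Phi/2$, the quantity $w_t^2$ grows by a factor of at least $e^{\eta\Phi/2}$ per step. Since $w_t^2\le1/\alpha$, this lasts at most $6\ell/(\eta\Phi)$ steps. Afterwards $d_{t+1}\le(1-\eta\Phi)d_t$. If $A\Phi\ge10$, we obtain $d_T\le\Phi\alpha^4\le\alpha$. ∎

We now prove the theorem. By Lemma A.3, the pilot satisfies $|\rho|\ge\frac14$ with probability at least $1-p^{-2}$. In that case $c\le|m|\le C$, by Lemma B.1 and (2.1). Given the pilot, the summands in (3.1) are i.i.d. sub-Gaussian vectors with norm at most $C$. So with probability at least $1-p^{-2}-\delta$,
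$$\|\Phi-m\beta^*\|_\infty\le C\sqrt{\log p/n},\qquad\|(\Phi-m\beta^*)_S\|_2^2\le C(s+\log(1/\delta))/n.$$

Choose $c_2$ small and then $C_s'$ large. Then $A|\Phi_j|\le\frac12$ outside $S$, and $A|\Phi_j|\ge10$ on $S_0'$. Lemma B.2 gives the two inclusions. For $j\in S\setminus S_0'$, it gives
$$|\beta_{T,j}-m\beta_j^*|\le|m\beta_j^*|+|\Phi_j-m\beta_j^*|.$$
Summing squares over all coordinates and using $p\alpha^2\le1/n$, we bound $\|\beta_T-m\beta^*\|_2^2$ by the claimed rate. Normalization changes only the constant. ∎

### B.2 Proof of Theorem 3.3

Write $M=M_n$. Reflecting $z$ does not change $\mathcal I$, so we may orient $\beta^*$ toward $\hat u$. Theorem 3.1 gives $r_n:=\|\hat u-\beta^*\|_2=O_P(\sqrt{s\log p/n_1})$.

**Step I: the learned score.** Uniformly over $\mathcal F_n$, replacing $z$ by $\hat z$ changes $\mathcal R$ by at most $CM^2r_n$. By Chebyshev's inequality and a union bound, the sampling error is $O_P(M^{5/2}/\sqrt{n_1})$. Both are $o_P(1)$. Since $\mathcal R$ is continuous in the $C^1$ norm, $\mathcal R(\hat\phi)\to\mathcal I$ in probability.

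With $\hat\phi$ held fixed, put $m_0=\mathbb E[z\hat\phi(y,z)-\partial_z\hat\phi(y,z)]$ and $V_0=\mathbb E\hat\phi(y,z)^2$. Applying the definition of $\mathcal I$ to multiples of $\hat\phi$ gives $m_0^2\le\mathcal IV_0$. Hence
$$\mathcal R(\hat\phi)=2m_0-V_0\le\mathcal I-(\sqrt{V_0}-\sqrt{\mathcal I})^2.$$
It follows that $V_0\to\mathcal I$ and $m_0\to\mathcal I$ in probability. The multiplier in Lemma B.1 satisfies $m=m_0+O(Mr_n)$, so it also tends to $\mathcal I$.

**Step II: selection.** The summands of $\Phi$ are sub-Gaussian with norm $O(M)$. So $\|\Phi-m\beta^*\|_\infty=O_P(M\sqrt{\log p/n})$. By the conditions on $T$ and Lemma B.2, with probability tending to one the selected set is $S$ and $\|\beta_T-\Phi_S\|_2\le\sqrt p\,\alpha$.

**Step III: expansion.** Replace $\hat u$ by $\beta^*$ in the centered sum $\Phi-m\beta^*$. Given the first two subsamples, each coordinate of the resulting error is centered and has variance at most $CM^2r_n^2/n$. Using $x_i=z_i\beta^*+x_i^\perp$, we obtain, in Euclidean norm,
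$$\Phi_S=\hat m\beta^*+\frac1n\sum_{i=1}^n\hat\phi(y_i,z_i)\,x^\perp_{i,S}+o_P(\sqrt{s/n}),$$
where $\hat m=m+O_P(M/\sqrt n)\to\mathcal I$.

The $x_i^\perp$ are Gaussian and independent of the pairs $(y_i,z_i)$. The middle term therefore equals $(\hat V/n)^{1/2}G$, where $G$ has the stated law and $\hat V=n^{-1}\sum_i\hat\phi(y_i,z_i)^2\to\mathcal I$ in probability. Thus
$$\beta_T/\hat m=\beta^*+G/\sqrt{n\mathcal I}+o_P(\sqrt{s/n}).$$
Since $G\perp\beta^*$ and $s/n\to0$, this vector has norm $1+o_P(\sqrt{s/n})$. Normalizing proves the expansion, and $\|G\|_2^2\sim\chi^2_{s-1}$. ∎

## References

- Berthier, R. (2025). Diagonal linear networks and the lasso regularization path. arXiv:2509.18766.
- Bickel, P. J. (1982). On adaptive estimation. *Annals of Statistics* 10.
- Brezis, H. (1973). *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland.
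- Burger, M., Resmerita, E. and He, L. (2007). Error estimation for Bregman iterations and inverse scale space methods in image restoration. *Computing* 81.
- Cai, T. T., Li, X. and Ma, Z. (2016). Optimal rates of convergence for noisy sparse phase retrieval via thresholded Wirtinger flow. *Annals of Statistics* 44.
- Chen, S., Wu, B., Lu, M., Yang, Z. and Wang, T. (2025). Can neural networks achieve optimal computational-statistical tradeoff? An analysis on single-index model. *ICLR*. arXiv:2606.15219.
- Chou, H.-H., Rauhut, H. and Ward, R. (2024). Robust implicit regularization via weight normalization. *Information and Inference* 13.
- Damian, A., Pillaud-Vivien, L., Lee, J. D. and Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. *COLT*.
- Dirksen, S. (2015). Tail bounds via generic chaining. *Electronic Journal of Probability* 20. arXiv:1309.3522.
- Fan, J., Yang, Z. and Yu, M. (2020). Understanding implicit regularization in over-parameterized single index model. arXiv:2007.08322.
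- Huber, P. J. (1981). *Robust Statistics*. Wiley.
- Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *JMLR* 6.
- Neykov, M., Wang, Z. and Liu, H. (2016). Agnostic estimation for misspecified phase retrieval models. *NeurIPS*.
- Osher, S., Ruan, F., Xiong, J., Yao, Y. and Yin, W. (2016). Sparse recovery via differential inclusions. *Applied and Computational Harmonic Analysis* 41.
- Plan, Y. and Vershynin, R. (2016). The generalized Lasso with non-linear observations. *IEEE Transactions on Information Theory* 62.
- Raskutti, G., Wainwright, M. J. and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Transactions on Information Theory* 57.
- Talagrand, M. (2005). *The Generic Chaining*. Springer.
- Vaškevičius, T., Kanade, V. and Rebeschini, P. (2019). Implicit regularization for optimal sparse recovery. *NeurIPS*.
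- Woodworth, B., et al. (2020). Kernel and rich regimes in overparametrized models. *COLT*.
- Wu, F. and Rebeschini, P. (2021). Nearly minimax-optimal rates for noisy sparse phase retrieval via early-stopped mirror descent. arXiv:2105.03678.
- Zhao, P., Yang, Y. and He, Q.-C. (2019). High-dimensional linear regression via implicit regularization. arXiv:1903.09367.
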